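# Higher order elicitability and the choice of companions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected Shortfall becomes elicitable when Value at Risk is reported with it, and so does the variance when it is reported with the mean. In both cases the companion is forced. We ask whether a functional always dictates its companions, and find that it does not. We construct a law-invariant coherent risk measure with exactly two elicitable extensions of smallest dimension. One reveals the mean but not Expected Shortfall, and the other does the opposite. Our main theorem shows that such ambiguity is always algebraic: the information common to any family of regular identifiable functionals has level sets that are full-dimensional pieces of algebraic sets in finitely many expectations. We also prove that a non-degenerate functional of elicitability order $k$ has at most $k!$ analytic extensions of dimension $k$, and that this bound is attained. In order two, a second companion forces a doubly robust estimating equation. From order three on, a degenerate functional can have a continuum of optimal extensions.

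## 1 Introduction

A point forecast reports the value of a functional at the forecaster's predictive distribution. To compare such forecasts by their average loss, one needs a loss whose expectation is uniquely minimized by that value. Functionals that have such a loss are called *elicitable* (Osband, 1985; Lambert et al., 2008; Gneiting, 2011). Many functionals lack this property but acquire it when further quantities are reported with them. We call these quantities *companions*, and the whole vector an *extension*. Fissler and Ziegel (2016) proved that a spectral risk measure with finitely supported spectral measure has an extension in which the companions are the quantiles at the support points. They describe these as the 'correct' quantiles.

Later work has concentrated on the number of companions. Frongillo and Kash (2021) determined it for Bayes risks, which up to sign include spectral risk measures; see also Embrechts et al. (2021). Jia (2026) determined it for central moments. Both lower bounds begin by showing that some companion cannot be avoided. An extension of a Bayes risk must reveal the Bayes act, and an extension of a central moment must reveal the mean. In particular, the word 'correct' is justified for spectral risk measures.

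This paper asks whether it is justified in general. *Does a functional determine what has to be reported with it?* One might expect so, by analogy with the existence of a minimal sufficient statistic in a dominated model (Bahadur, 1954). To our knowledge the question has not been raised before.

The answer is negative, even for law-invariant coherent risk measures (Theorem 5.1). It is then natural to study the information that all extensions share. Theorem 3.2 describes it in any dimension and for any number of regular extensions. Its level sets need not be convex, but each is a full-dimensional piece of an algebraic set in finitely many expectations. This holds although the class of distributions may be infinite-dimensional and the expected identification functions are only assumed smooth. We then count extensions. Theorem 4.2 gives the sharp bound $k!$ for non-degenerate functionals, and Theorem 4.5 describes the functionals of order two that have a second companion.

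Section 2 fixes the setting and gives a criterion for uniqueness. Section 3 contains the main theorem, Section 4 the counting results, and Section 5 the coherent risk measure. A short discussion follows in Section 6. The proofs are collected in Section 7.

## 2 Extensions of a functional

### 2.1 Notation and definitions

Let $\mathcal F$ be a convex class of distributions on an observation domain $\mathsf O$, and let $\mathcal D$ be the linear span of $\mathcal F-\mathcal F$. For an $\mathcal F$-integrable function $g$ we write $\bar g(F)=\int g\,\mathrm dF$, and likewise $\bar g(D)$ for $D\in\mathcal D$. A *slice* is a set $(F+W)\cap\mathcal F$ with $F\in\mathcal F$ and $W\subseteq\mathcal D$ a finite-dimensional subspace. The following assumption holds throughout.

**Assumption (F).** Every slice $(F+W)\cap\mathcal F$ is open in $F+W$.

Examples are the positive probability vectors on a finite set and the positive smooth densities on a compact interval. A map on $\mathcal F$ is called continuous, smooth ($C^\infty$) or analytic if it is so on every slice.

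A functional $T\colon\mathcal F\to\mathsf A\subseteq\mathbb R^k$ has *dimension* $k$. It is *elicitable* if there is a strictly consistent scoring function $S\colon \mathsf A\times\mathsf O\to\mathbb R$, meaning that $T(F)$ is the unique minimizer of $\bar S(\cdot,F)$ for every $F$. It is *identifiable* if there is a strict identification function $V\colon\mathsf A\times\mathsf O\to\mathbb R^k$, meaning that $\bar V(x,F)=0$ exactly when $x=T(F)$. The level set of an identifiable $T$ through $F$ is $(F+K_T(F))\cap\mathcal F$, where
$$K_T(F)=\{D\in\mathcal D:\bar V(T(F),D)=0\}$$
has codimension at most $k$. By (F), the level set determines $K_T(F)$.

**Definition 2.1 (Extension).** An *extension* of $\rho\colon\mathcal F\to\mathbb R$ is an elicitable and identifiable functional $T$ such that $\rho$ is a function of $T$. The *order* of $\rho$ is the smallest dimension of an extension, and extensions of this dimension are *optimal*. Extensions with the same level sets are regarded as equal. An extension is *least* if it is a function of every extension, and *minimal* if no other extension is a function of it.

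The order is the elicitation complexity with respect to identifiable functionals of Frongillo and Kash (2021). Identifiability prevents the encoding of a whole distribution in one real number. Extensions are not assumed to be continuous.

**Definition 2.2 (Regularity).** A functional $T\colon\mathcal F\to\mathsf A$ is *regular* if $\mathsf A$ is open and $T$ has a strict identification function $V$ such that, for every $F\in\mathcal F$,

- (V1) the map $\bar V(\cdot,F)$ is smooth;
- (V2) the matrix $H(F)=\partial_x\bar V(T(F),F)$ is invertible;
- (V3) the linear map $\bar V(T(F),\cdot)\colon\mathcal D\to\mathbb R^k$ is onto.

An *analytic extension* is a regular extension for which the maps in (V1) are real analytic.

By the implicit function theorem, a regular $T$ is smooth, with derivative
$$\mathrm dT_F(D)=-H(F)^{-1}\bar V(T(F),D).\tag{2.1}$$
This map is onto and has kernel $K_T(F)$.

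### 2.2 Basic results

The first lemma moves distributions along the level sets of a regular functional.

**Lemma 2.3.** *Let $T$ be regular, $F\in\mathcal F$ and $D\in K_T(F)$. There is a smooth map $X$ from $\mathsf A$ into a finite-dimensional subspace of $\mathcal D$ such that $X(T(F))=D$ and $\bar V(x,X(x))=0$ for all $x\in\mathsf A$.*

For such an $X$ we call
$$\Phi_s(G)=G+sX(T(G)),\qquad s\in\mathbb R,$$
a *shear* of $T$. It is defined whenever the right side lies in $\mathcal F$, and it satisfies $T\circ\Phi_s=T$ and $\Phi_s^{-1}=\Phi_{-s}$. Any two distributions in a level set of $T$ are related by a shear.

The next lemma says that an elicitable functional cannot switch between different families of level sets.

**Lemma 2.4.** *Let $T_1,\dots,T_n$ be regular functionals of the same dimension whose level sets through each $F$ are pairwise different. Let $T$ be elicitable, and suppose that each level set of $T$ is a level set of some $T_i$. Then one index $i$ serves for all level sets.*

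We close with a sufficient condition for a least extension that does not involve Bayes risks.

**Proposition 2.5.** *Let $T$ be regular and elicitable of dimension $k$. Suppose that, for all distinct $x_1,\dots,x_n\in T(\mathcal F)$, the $kn$ linear forms $\bar V_j(x_i,\cdot)$ on $\mathcal D$ are linearly independent. If $f\colon\mathsf A\to\mathbb R$ is smooth without critical points, then $f\circ T$ has order $k$ and $T$ is its least extension.*

For example, let $\mathcal F$ consist of the positive smooth densities on $\mathbb R^d$, $d\ge2$, that agree with the standard normal density outside a compact set. The spatial median is elicitable and regular, with $V(x,y)=(x-y)/\|x-y\|$. A combination $\sum_i\xi_i^\top V(x_i,\cdot)$ that annihilates $\mathcal D$ is constant away from the points $x_i$, and the directional limits at $x_i$ force $\xi_i=0$. Thus a single coordinate of the spatial median has order $d$, and each of its extensions reveals the entire spatial median.

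## 3 Compulsory information

Suppose that $\rho$ has a regular extension. We call a functional *compulsory* for $\rho$ if it is a function of every regular extension of $\rho$.

**Definition 3.1 (Chain class).** Let $\mathcal T$ be a non-empty family of functionals. Two distributions lie in the same *chain class* of $\mathcal T$ if they are joined by a finite sequence in which any two consecutive distributions share the value of some member of $\mathcal T$.

A functional is a function of every member of $\mathcal T$ exactly when it is constant on chain classes. If $\mathcal T$ consists of all regular extensions of $\rho$, the chain classes are therefore the level sets of the most informative compulsory functional. If one member of $\mathcal T$ is a function of all others, each class is given by linear equations in finitely many expectations. In general, the linear equations have to be replaced by polynomial ones.

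**Theorem 3.2.** *Let $\mathcal T$ be any non-empty family of regular functionals, and let $\mathcal C$ be a chain class. There is an integer $m\ge0$ such that the following assertions hold.*

*(i) For each $T\in\mathcal T$, of dimension $k$, and each $F\in\mathcal C$, there is a submanifold $B\subseteq\mathbb R^k$ of codimension $m$ through $T(F)$ with $T^{-1}(B)\subseteq\mathcal C$.*

*(ii) There are an $\mathcal F$-integrable function $g\colon\mathsf O\to\mathbb R^N$ with $\bar g(\mathcal D)=\mathbb R^N$, and a real algebraic set $Z\subseteq\mathbb R^N$ of dimension $N-m$, such that*
$$\mathcal C\subseteq\{F\in\mathcal F:\bar g(F)\in Z\}.\tag{3.1}$$

*(iii) If $F\in\mathcal C$ and $Z$ is a manifold of dimension $N-m$ near $\bar g(F)$, then the two sides of (3.1) agree near $F$ on every slice through $F$. Such distributions $F$ exist.*

**Corollary 3.3.** *Let $\rho$ be smooth with nowhere vanishing derivative, and let it have a regular extension. For each level set of $\rho$, either some compulsory functional is non-constant on it, or it satisfies an equation $p(\bar g(F))=0$ with $p$ a non-zero polynomial and $\bar g(\mathcal D)=\mathbb R^N$.*

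Indeed, if the first alternative fails, then the level set is a single chain class, and $m\ge1$ by part (i).

**Remark 3.4.** The proof uses two ideas from geometry. The tangent spaces of $\mathcal C$ are constructed as in the orbit theorem of Sussmann (1973). Orders of vanishing are then propagated along chains of segments and compared with a dimension count, as Nadel (1991) and Campana (1991) do with rational curves on Fano manifolds. Antonelli and Le Donne (2022) prove a related finite-dimensionality result on Lie groups. We apply the propagation twice, first to find the finitely many expectations and then to find the polynomials.

## 4 The number of optimal extensions

**Definition 4.1 (Non-degeneracy).** A smooth functional $\rho$ is *$k$-non-degenerate* at $F$ if there is a $k$-dimensional subspace $W\subseteq\mathcal D$ such that the forms
$$P_j(D)=\frac{\mathrm d^j}{\mathrm d\varepsilon^j}\rho(F+\varepsilon D)\Big|_{\varepsilon=0},\qquad j=1,\dots,k,$$
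have no common zero other than $0$ in the complexification of $W$.

For $k=2$ this says that $P_1\ne0$ and that $P_2$ does not vanish identically on $\ker P_1$. In other words, the level set of $\rho$ is curved at $F$.

**Theorem 4.2.** *Let $\rho$ be $k$-non-degenerate at some $F\in\mathcal F$. Then its order is at least $k$, and the following assertions hold.*

*(i) The extensions of dimension $k$ have at most $k!$ different level sets through $F$.*

*(ii) There are at most $k!$ analytic extensions of dimension $k$.*

*Both bounds are attained for every $k$.*

Sharpness comes from the parameters of log-linear models, whose optimal extensions can be listed completely. Let $\mathcal F$ be the class of positive probability vectors $p$ on $\{1,\dots,n\}$, and consider the log contrast
$$\rho(p)=\sum_{i=1}^n w_i\log p_i,\qquad w_i\neq0,\quad\sum_{i=1}^n w_i=0.\tag{4.1}$$
A partition $\pi$ of $\{1,\dots,n\}$ is *balanced* if the weights sum to zero on each block. Choose a reference index $j$ in each block, and let $T_\pi$ list the ratios $p_i/p_j$ for the other indices $i$ of that block. Its dimension is $n-|\pi|$.

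**Proposition 4.3.** *Let $b$ be the largest number of blocks of a balanced partition.*

*(i) The log contrast (4.1) has order $n-b$. Its optimal extensions are exactly the $T_\pi$ with $\pi$ balanced and $|\pi|=b$. They are analytic and pairwise different.*

*(ii) If $\pi$ is balanced and has no proper balanced refinement, then $T_\pi$ is a minimal extension.*

With $k$ weights equal to $1$ and $k$ equal to $-1$, the order is $k$ and there are $k!$ optimal extensions. Chains can then rescale any pair of cells of opposite weights, so the chain classes are the entire level sets
$$p_1\cdots p_k=c\,p_{k+1}\cdots p_{2k}.$$
Hence nothing beyond $\rho$ is compulsory, and hypersurfaces of every degree occur in Theorem 3.2. For $k=2$, the two extensions reflect the prospective and retrospective readings of the odds ratio (Cornfield, 1951).

Minimal extensions can also differ in dimension. The weights $(1,1,-2,-1,-1,2)$ give order three, while the partition $\{1,2,3\},\{4,5,6\}$ gives a minimal extension of dimension four.

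Without non-degeneracy there is no bound for $k\ge3$. The score in the next result is the symmetric scale criterion of Horn (1987).

**Proposition 4.4.** *Let $Y=(Y_0,Y_1)$ take values in $\mathbb R\times\mathbb R^n$. Suppose that $\operatorname{Var}Y_0$ and $\operatorname{tr}\operatorname{Cov}Y_1$ are finite and positive on $\mathcal F$, and that integration of $(y_0,y_1,y_0^2,\|y_1\|^2)$ maps $\mathcal D$ onto $\mathbb R^{n+3}$. Then*
$$\rho=(\operatorname{Var}Y_0/\operatorname{tr}\operatorname{Cov}Y_1)^{1/2}$$
*has order $n+1$. For unit vectors $v\in\mathbb R^n$, the functionals $T_v=(\rho,\ v\,\mathbb EY_0-\rho\,\mathbb EY_1)$ are pairwise different optimal extensions. If $n=1$, these two are the only ones.*

The odds ratio and the ratio of two standard deviations share a structure that is necessary for a second companion.

**Theorem 4.5.** *Let $(\rho,\tau)$ and $(\rho,\sigma)$ be regular functionals of dimension two with different level sets through $F_0$. Let $\rho$ be $2$-non-degenerate at $F_0$, and put $c=\rho(F_0)$. Then there are open intervals $I\ni\tau(F_0)$ and $J\ni\sigma(F_0)$, non-zero vectors $v(t),u(s)\in\mathbb R^2$, and an $\mathcal F$-integrable function $M\colon\mathsf O\to\mathbb R^{2\times2}$ such that*
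$$(\rho,\tau)(F)=(c,t)\iff\bar M(F)v(t)=0,\qquad(\rho,\sigma)(F)=(c,s)\iff u(s)^\top\bar M(F)=0$$
*for all $F\in\mathcal F$, $t\in I$ and $s\in J$. The four entries of $\bar M$ are linearly independent functions on $\mathcal F$.*

Locally, then, the level set of $\rho$ lies on the quadric $\det\bar M=0$, and the companions label the right and left null vectors. If $\rho(F)=c$, the function $u(s)^\top M(y)v(t)$ has mean zero as soon as *either* $t=\tau(F)$ *or* $s=\sigma(F)$. This is double robustness, which is familiar for the odds ratio (Chen, 2007). The proof adapts the classical argument that a doubly ruled surface is a quadric (Hilbert and Cohn-Vossen, 1952).

## 5 Coherent risk measures

We adopt the sign convention of Fissler and Ziegel (2016). Thus $Y$ is a profit, $\operatorname{VaR}_\alpha$ is the lower $\alpha$-quantile, and $\operatorname{ES}_\alpha=\alpha^{-1}\int_0^\alpha\operatorname{VaR}_u\mathrm du$. A risk measure is *coherent* if it is monotone, superadditive, positively homogeneous and satisfies $\rho(Y+a)=\rho(Y)+a$.

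Fix $\alpha\in(0,1/5]$. For $Y\in L^2$ put
$$z=\tfrac12\big(3\,\mathbb EY-\operatorname{ES}_\alpha(Y)\big),\qquad Q(t)=(t-z)^2+\mathbb E(t-Y)_+^2 .$$
Let $\theta(Y)$ be the unique minimizer of the strictly convex function $Q$, and define
$$\rho(Y)=\tfrac34\,\mathbb EY+\tfrac14\operatorname{ES}_\alpha(Y)-\tfrac12\sqrt{Q(\theta(Y))}.\tag{5.1}$$

**Theorem 5.1.** *The functional (5.1) is a law-invariant coherent risk measure on $L^2$. Let $\mathcal F$ be the class of distributions on $[0,1]$ with a positive smooth density and mean below $4/5$. Then the following assertions hold.*

*(i) The functionals*
$$T_+=(\operatorname{VaR}_\alpha,\ \theta,\ \mathbb E,\ \rho),\qquad T_-=(\operatorname{VaR}_\alpha,\ \theta,\ \operatorname{ES}_\alpha,\ \rho)$$
*are regular extensions of $\rho$. Expected Shortfall is non-constant on every level set of $T_+$, and the mean is non-constant on every level set of $T_-$.*

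*(ii) Every level set of every extension of $\rho$ lies in a level set of $T_+$ or of $T_-$.*

*(iii) The order of $\rho$ is four, its only optimal extensions are $T_+$ and $T_-$, and it has no least extension.*

**Remark 5.2.** Here $(\operatorname{VaR}_\alpha,\theta,\rho)$ is compulsory. To obtain an extension one has to add the mean or Expected Shortfall, and either will do. The set where the triple equals $(q,t,c)$ satisfies two linear equations, for $q$ and $t$, and the quadratic equation
$$(t+\operatorname{ES}_\alpha(Y)-2c)\,(3\,\mathbb EY-t-2c)=\mathbb E(t-Y)_+^2,\tag{5.2}$$
in which $\operatorname{ES}_\alpha(Y)=q-\mathbb E(q-Y)_+/\alpha$. These three equations in five expectations illustrate Theorem 3.2.

## 6 Discussion

For spectral risk measures with finite support, the information that is necessary for elicitation is also sufficient. Theorem 5.1 shows that coherence does not guarantee this. A regulator who prescribes a risk measure may still have to choose between reporting formats that have the same size and disclose different things.

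Three points remain open. Theorem 3.2 uses regularity, and we do not know whether it holds for all identifiable extensions. It does not say which algebraic sets occur when the members of $\mathcal T$ are elicitable. Finally, our coherent example has order four and uses bounded outcomes for one of its two scores. It would be interesting to know whether there is an example of order two, or one on all square-integrable distributions with unique quantiles.

## 7 Proofs

#### Proof of Lemma 2.3

Put $D_0=D$. By (V3), choose $D_1,\dots,D_k\in\mathcal D$ such that $\bar V(T(F),D_j)$ is the $j$th unit vector. Define
$$X(x)=\sum_{j=0}^k(-1)^j\det\big(\bar V(x,D_i)\big)_{i\ne j}\,D_j .$$
Each component of $\bar V(x,X(x))$ is a determinant with a repeated row, so it vanishes. At $x=T(F)$ the column $\bar V(x,D_0)$ is zero, which gives $X(x)=D$. ∎

#### Proof of Lemma 2.4

We use an observation of Frongillo and Kash (2021) and Jia (2026, Lemmas 5 and 6). Let $S$ be strictly consistent for $T$. The function $b(F)=\min_x\bar S(x,F)$ is finite and concave, hence continuous on slices. Moreover, $T(F)=T(G)$ if and only if $2b((F+G)/2)=b(F)+b(G)$, because this equality says that the report optimal at the midpoint is optimal at both ends. The relation $T(F)=T(G)$ is therefore closed on every slice.

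Fix a segment in $\mathcal F$. Let $\Lambda_i$ be the set of its points through which $T$ and $T_i$ have the same level set. These sets partition the segment. Let $F_\nu\in\Lambda_i$ converge to $F$, and let $T_i(G)=T_i(F)$. Take a shear $\Phi$ of $T_i$ with $\Phi(F)=G$. Then $\Phi(F_\nu)\to G$ within a slice and $T(\Phi(F_\nu))=T(F_\nu)$, so $T(G)=T(F)$.

If $F\in\Lambda_j$, it follows that $K_{T_i}(F)\subseteq K_{T_j}(F)$. The codimensions agree, so $j=i$. Thus each $\Lambda_i$ is closed, and one of them is the whole segment. ∎

#### Proof of Proposition 2.5

Let $L=(F+K)\cap\mathcal F$ be a level set of an extension of $\rho=f\circ T$ of dimension $k'$. For $G\in L$, the form $\mathrm d\rho_G$ vanishes on $K$. By (2.1), it is a non-zero combination of the forms $\bar V_j(T(G),\cdot)$. Forms belonging to different values of $T(G)$ are linearly independent, so $T$ takes at most $k'$ values on $L$. By continuity along segments, $T$ is constant on $L$. Hence $K\subseteq K_T(F)$ and $k'\ge k$. ∎

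#### Proof of Theorem 3.2

All shears below belong to members of $\mathcal T$. A construction with finitely many shears takes place within one slice, where their domains are open and ordinary calculus applies. The derivative of a shear is an automorphism of $\mathcal D$.

*Step 1: Tangent spaces.* Let $F\in\mathcal C$. A map $\beta$, defined near the origin of a Euclidean space, is *admissible at $F$* if $\beta(0)=F$ and $\beta(a)=\Psi_a(F)$, where
$$\Psi_a=\Phi^{(r)}_{s_r(a)}\circ\dots\circ\Phi^{(1)}_{s_1(a)}$$
for fixed families of shears and smooth functions $s_i$. Its values lie in $\mathcal C$. Replacing $\Psi_a$ by $\Psi_a\circ\Psi_0^{-1}$, we may assume that $\Psi_0$ is the identity. Since inverses of shears are shears, we have three facts.

(a) If $\beta$ and $\gamma$ are admissible at $F$, then so is $(a,b)\mapsto\Psi_a(\gamma(b))$. It restricts to $\beta$ and $\gamma$ on the two axes.

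(b) If $s$ is smooth and $\Phi_{s(0)}(F)$ is defined, then $a\mapsto\Phi_{s(a)}(\beta(a))$ is admissible at $\Phi_{s(0)}(F)$.

(c) For small $a_0$, the map $a\mapsto\beta(a_0+a)$ is admissible at $\beta(a_0)$.

Let $E_F$ be the set of velocities $\gamma'(0)$ of admissible curves at $F$. It is a linear subspace of $\mathcal D$ by (a). It contains $K_T(F)$ for every $T\in\mathcal T$ by Lemma 2.3. By (b), the derivative of a shear $\Phi$ maps $E_F$ onto $E_{\Phi(F)}$. Hence $E_F$ has the same finite codimension $m$ for all $F\in\mathcal C$.

*Step 2: Local structure.* Let $R\colon\mathcal F\to\mathbb R^n$ be smooth, with $\mathrm dR_G$ onto and $\ker\mathrm dR_G\subseteq E_G$ for all $G\in\mathcal C$. We claim that, for each $F\in\mathcal C$, there is an admissible map $\beta$ at $F$, on a ball in $\mathbb R^{n-m}$, with two properties. First, $R\circ\beta$ is an embedding, whose image we call $B$. Second, every admissible curve $\gamma$ at $F$ satisfies $R(\gamma(\varepsilon))\in B$ for small $\varepsilon$.

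The space $\mathrm dR_G(E_G)$ has dimension $n-m$ for all $G\in\mathcal C$. Choose $n-m$ admissible curves at $F$ whose velocities map to a basis of $\mathrm dR_F(E_F)$. Combining them by (a) and shrinking the domain gives $\beta$ with the first property.

Given $\gamma$, combine $\beta$ and $\gamma$ into an admissible map $\delta(a,\varepsilon)$. By (c), the rank of $R\circ\delta$ is at most $n-m$, so it equals $n-m$ near the origin. By the constant rank theorem, the image of a small neighborhood is a submanifold of dimension $n-m$. The immersion $a\mapsto R(\delta(a,0))$ covers a neighborhood of $R(F)$ in this submanifold. This proves the claim.

Taking $R=T\in\mathcal T$ gives (i). After shrinking $B$, write it as the zero set of a submersion $\varphi$ from an open subset of $\mathbb R^k$ to $\mathbb R^m$. Then
$$E_G=\ker\big(\mathrm d\varphi_{T(G)}\circ\mathrm dT_G\big),\qquad G\in T^{-1}(B).\tag{7.1}$$
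Indeed, at $G=\beta(a)$ the right side has codimension $m$. It is spanned by $K_T(G)$ and the image of $\mathrm d\beta_a$, both of which lie in $E_G$. Shears of $T$ carry the identity to all other $G$.

Shears of $T$ also show that admissible curves at any $G$ with $T(G)=T(F)$ stay in $T^{-1}(B)$ for small $\varepsilon$. We call $(T,\varphi,B)$ a *chart* at each such $G$.

*Step 3: Propagation of zeros.* A function $u$ *vanishes to order $n$ at $F$* if $u(\gamma(\varepsilon))=O(|\varepsilon|^n)$ for every admissible curve $\gamma$ at $F$.

Let $(T,\varphi,B)$ be a chart at $F$, and let $T(G)=T(F)$. Let $u$ be a continuous vector-valued function on $T^{-1}(B)$ that is a polynomial of degree at most $d$ along each segment on which $T$ is constant. We claim that *if $u$ vanishes to order $n>d$ at $F$, then it vanishes to order $n-d$ at $G$.*

Let $\gamma$ be admissible at $G$, and take shears $\Phi_s$ of $T$ with $\Phi_1(G)=F$. For small $\varepsilon$, the function $f(s,\varepsilon)=u(\Phi_s(\gamma(\varepsilon)))$ is defined for $s$ in a fixed open interval containing $[0,1]$. It is a polynomial of degree at most $d$ in $s$. For $j=0,\dots,d$, the curve $\varepsilon\mapsto\Phi_{1+j\varepsilon}(\gamma(\varepsilon))$ is admissible at $F$ by (b). Hence $f(1+j\varepsilon,\varepsilon)=O(|\varepsilon|^n)$. For $\varepsilon\neq0$, Lagrange interpolation gives
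$$u(\gamma(\varepsilon))=f(0,\varepsilon)=\sum_{j=0}^d f(1+j\varepsilon,\varepsilon)\prod_{i\ne j}\frac{1+i\varepsilon}{(i-j)\varepsilon}=O(|\varepsilon|^{n-d}).$$
Continuity covers $\varepsilon=0$, and the claim follows.

Now fix $F_0\in\mathcal C$ and a chart $(T_0,\varphi_0,B_0)$ constructed at $F_0$, and let $V_0$ be the identification function of $T_0$. The map $\beta$ defining $B_0$ is composed of shears of a fixed list $T_1,\dots,T_r$. Thus every point of $\mathcal U=T_0^{-1}(B_0)$ is reached from $F_0$ in $\ell=r+1$ steps, along level sets of $T_1,\dots,T_r,T_0$. Let $n_0$ be the sum of the dimensions of these $\ell$ functionals. By Step 2, a function that is zero on $\mathcal U$ vanishes to every order at $F_0$.

*Step 4: Finitely many expectations.* For $D\in\mathcal D$ and a chart $(T,\varphi,B)$, define on $T^{-1}(B)$
$$u_D(G)=\mathrm d\varphi_{T(G)}\,\operatorname{adj}H(G)\,\bar V(T(G),D)=-\det H(G)\;\mathrm d\varphi_{T(G)}\big(\mathrm dT_G(D)\big).$$
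By (7.1), $u_D(G)=0$ if and only if $D\in E_G$. The matrix $H$ is affine on each level set of $T$. So $u_D$ has degree at most $k-1$ there, where $k$ is the dimension of $T$.

The order of vanishing of $u_D$ at a point does not depend on the chart. To see this, take an admissible curve and two charts. Along the curve, (7.1) gives two families of surjections $\lambda_\varepsilon,\lambda'_\varepsilon\colon\mathcal D\to\mathbb R^m$ with the same kernels. If $J$ is a right inverse of $\lambda_0$, then $\lambda'_\varepsilon=(\lambda'_\varepsilon J)(\lambda_\varepsilon J)^{-1}\lambda_\varepsilon$ for small $\varepsilon$. The matrix factor is continuous and invertible, and the determinants of the two Jacobians are continuous and non-zero.

Let $\mathcal D_0$ be the space of all $D$ such that the derivatives of $\bar V_0(\cdot,D)$ of orders $0,\dots,n_0$ vanish at $T_0(F_0)$. It has finite codimension. For $D\in\mathcal D_0$, the function $u_D$ vanishes to order $n_0+1$ at $F_0$. Applying Step 3 in each of the $\ell$ steps gives $u_D=0$ on $\mathcal U$. Thus $u_D$ vanishes to every order at $F_0$. Step 3, applied along an arbitrary chain, now gives $D\in E_G$ for all $G\in\mathcal C$.

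Consequently $\mathcal D_1=\bigcap_{G\in\mathcal C}E_G$ has finite codimension $N$. Its annihilator is spanned by the annihilators of the spaces $E_G$. Since $E_G\supseteq K_{T_0}(G)$, these consist of combinations of the components of $\bar V_0(T_0(G),\cdot)$. Hence there is an $\mathcal F$-integrable $g$ such that $\bar g\colon\mathcal D\to\mathbb R^N$ is onto with kernel $\mathcal D_1$.

*Step 5: Polynomial equations.* Step 2 applies to $R=\bar g$ at $F_0$. It gives a submanifold $\Gamma\subseteq\bar g(\mathcal C)$ of dimension $N-m$ that contains $\bar g(\gamma(\varepsilon))$ for every admissible curve $\gamma$ at $F_0$ and small $\varepsilon$.

Let $p$ be a polynomial on $\mathbb R^N$ of degree at most $d$. Suppose that the derivatives of $p_{|\Gamma}$ of orders $0,\dots,\ell d$ vanish at $\bar g(F_0)$. Then $p\circ\bar g$ vanishes to order $\ell d+1$ at $F_0$, and it has degree at most $d$ along every segment. As in Step 4, it is zero on $\mathcal U$, and then on $\mathcal C$.

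Let $Z$ be the Zariski closure of $\bar g(\mathcal C)$. We have shown that the restrictions to $Z$ of the polynomials of degree at most $d$ form a space of dimension at most
$$\binom{\ell d+N-m}{N-m}=O(d^{N-m}).$$
For large $d$, the dimension of this space is a polynomial in $d$ of degree $\dim Z$ (Cox et al., 2015, Chapter 9). This notion of dimension agrees with the dimension of $Z$ as a semialgebraic set (Bochnak et al., 1998, Section 2.8). Hence $\dim Z\le N-m$, with equality because $\Gamma\subseteq Z$. This proves (ii).

Outside an algebraic subset of smaller dimension, $Z$ is a manifold of dimension $N-m$ (Bochnak et al., 1998, Section 3.3). That subset cannot contain $\Gamma$, so distributions $F$ as in (iii) exist. Given such an $F$ and a chart at $F$, enlarge the slice until $T$ and $\bar g$ are submersions at $F$. The outer sets in $T^{-1}(B)\subseteq\mathcal C\subseteq\bar g^{-1}(Z)$ are then submanifolds of the slice of codimension $m$ near $F$. They therefore agree near $F$. ∎

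#### Proof of Theorem 4.2

Let $K_1,\dots,K_n$ be different spaces $K_T(F)$ of extensions of dimension at most $k$. All forms $P_j$ vanish on each $K_i$. Choose a finite-dimensional space $W'\supseteq W$ in which the intersections $K_i\cap W'$ are still different. Let $Z$ be the common zero set of $P_1,\dots,P_k$ in the complexification of $W'$.

The cone $Z$ meets the complexification of $W$ only in $0$, so $\dim Z\le\dim W'-k$. The complexification of $K_i\cap W'$ lies in $Z$ and has dimension at least $\dim W'-k$. It is therefore an irreducible component of $Z$, and $K_i$ has codimension exactly $k$. By Bézout's inequality, the number of irreducible components is at most the product of the degrees of the defining forms (Fulton, 1998, Example 8.3.1). This product is $k!$. We obtain (i) and the bound on the order.

For (ii), suppose that there are $k!+1$ different analytic extensions. For each pair $T,T'$ there is a distribution $G$ with $K_T(G)\ne K_{T'}(G)$. For suitable directions $D_0,\dots,D_k$, the matrix with columns $(\mathrm dT_G(D_i),\mathrm dT'_G(D_i))$ then has a non-zero minor of size $k+1$. This minor is analytic in $G$, and the two kernels differ wherever it is non-zero.

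Take a slice containing $F$ and one such $G$ for each pair. All the minors are non-zero on a dense subset of it. Non-degeneracy persists near $F$, by compactness of the unit sphere in the complexification of $W$. This contradicts (i).

For sharpness, take (4.1) with $k$ weights $1$ followed by $k$ weights $-1$. Proposition 4.3 and its proof give $k!$ analytic extensions of dimension $k$, with different level sets through every $p$. With $u_i=D_i/p_i$, the form $P_j$ is a non-zero multiple of $\sum_{i\le k}u_i^j-\sum_{i>k}u_i^j$. By Newton's identities, $P_1,\dots,P_k$ vanish exactly when $(u_{k+1},\dots,u_{2k})$ is a permutation of $(u_1,\dots,u_k)$. This is a finite union of complexified subspaces of $\mathcal D$ of codimension $k$. A generic $W$ meets each of them only in $0$, so $\rho$ is $k$-non-degenerate. ∎

#### Proof of Proposition 4.3

The ratio $p_i/p_j$ is elicited by $x^2\mathbb 1\{y=j\}-2x\mathbb 1\{y=i\}$ and identified by $x\mathbb 1\{y=j\}-\mathbb 1\{y=i\}$. Thus $T_\pi$ is elicitable and identifiable, and
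$$K_{T_\pi}(p)=\{D\in\mathcal D: D_i/p_i\text{ is constant on each block of }\pi\}.$$
This space has codimension $n-|\pi|$, so $T_\pi$ is regular. If $\pi$ is balanced, then $\rho$ is a function of $T_\pi$, which is therefore an analytic extension. Note that $K_{T_\pi}(p)\subseteq K_{T_{\pi'}}(p)$ if and only if $\pi'$ refines $\pi$.

Let $T$ be any extension, let $D\in K_T(p)$, and put $u_i=D_i/p_i$. Differentiating the constant function $\varepsilon\mapsto\rho(p+\varepsilon D)$ gives
$$\sum_i\frac{w_iu_i}{1+\varepsilon u_i}=0$$
for small $\varepsilon$, hence identically as a rational function. Its residues show that $\sum_{i:u_i=a}w_i=0$ for each $a\ne0$. The same holds for $a=0$ because all weights sum to zero. So the partition by the values of $u$ is balanced.

The vector space $K_T(p)$ is thus covered by the finitely many spaces $K_{T_\pi}(p)$ with $\pi$ balanced, and it lies in one of them. Hence $T$ has dimension at least $n-b$. In the case of equality, $K_T(p)=K_{T_\pi}(p)$ for some $\pi$ with $b$ blocks. By Lemma 2.4, $\pi$ does not depend on $p$. This proves (i).

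If the extension $T$ is a function of $T_\pi$, then $K_{T_\pi}(p)\subseteq K_T(p)\subseteq K_{T_{\pi'}}(p)$ for some balanced $\pi'$. Under the hypothesis of (ii), $\pi'=\pi$, so $T$ and $T_\pi$ have the same level sets. ∎

#### Proof of Proposition 4.4

Write $\mu_i=\mathbb EY_i$. For $s>0$ and $x\in\mathbb R^n$, the score $\|vy_0-sy_1-x\|^2/s$ has expectation
$$\frac{\operatorname{Var}Y_0}{s}+s\operatorname{tr}\operatorname{Cov}Y_1-2\operatorname{Cov}(Y_0,v^\top Y_1)+\frac{\|v\mu_0-s\mu_1-x\|^2}{s}.$$
Its unique minimizer is $T_v(F)$. Put $V_1=vy_0-sy_1-x$ and $V_2=(vy_0+sy_1)^\top V_1$. Then
$$\bar V_2=\psi_s(F)+(v\mu_0+s\mu_1)^\top\bar V_1,\qquad\psi_s(F)=\operatorname{Var}Y_0-s^2\operatorname{tr}\operatorname{Cov}Y_1 .$$
So $(V_1,V_2)$ is a strict identification function satisfying (V1) and (V2). The assumption on $\mathcal D$ gives (V3).

Fix $F$ and $s=\rho(F)$. For $D\in\mathcal D$ let $a_i=\int y_i\,\mathrm dD$. Then
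$$\psi_s(F+\varepsilon D)=\varepsilon\lambda(D)+\varepsilon^2\big(s^2\|a_1\|^2-a_0^2\big)$$
for a linear form $\lambda$, and $D\mapsto(\lambda(D),a_0,a_1)$ maps $\mathcal D$ onto $\mathbb R^{n+2}$. For any extension $T$, the image of $K_T(F)$ is a subspace on which $\lambda=0$ and $s\|a_1\|=|a_0|$. The coordinate $a_0$ is injective on this subspace, so its dimension is at most one.

Hence $K_T(F)$ lies in $\{\lambda=0,\ sa_1=va_0\}=K_{T_v}(F)$ for some unit vector $v$. These spaces have codimension $n+1$ and are pairwise different. For $n=1$, Lemma 2.4 gives the last assertion. ∎

#### Proof of Theorem 4.5

The derivative of $(\rho,\tau,\sigma)$ has rank three at $F_0$. For small intervals $I$ and $J$, each value $(c,t,s)$ with $t\in I$, $s\in J$ is therefore attained at some $F_{ts}$ where the rank is still three.

Let $L(t)$ be the two-dimensional space of affine functions on $\mathcal F$ spanned by the components of the expected identification function of $(\rho,\tau)$ at $(c,t)$. Define $L'(s)$ in the same way for $(\rho,\sigma)$. Their zero sets are the corresponding level sets, so all these spaces are different. By (2.1), the non-zero affine function $G\mapsto\mathrm d\rho_{F_{ts}}(G-F_{ts})$ lies in $L(t)\cap L'(s)$.

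We show that $L(t)\cap L(t')=\{0\}$ for $t\ne t'$. Suppose that this intersection is spanned by $h\ne0$. If $h\notin L'(s)$, then $L'(s)$ is spanned by an element of $L(t)$ and an element of $L(t')$. Hence $L(t)+L(t')=L(t)+L'(s)$, since both sums have dimension three. The latter vanishes at $F_{ts}$, which gives the contradiction $\tau(F_{ts})=t'$.

So $h$ lies in every $L'(s)$. Exchanging the roles of the two families, it lies in every $L(t)$. Near $F_0$, the level set of $\rho$ is then contained in the hyperplane $\{h=0\}$, contrary to non-degeneracy. In the same way, $L'(s)\cap L'(s')=\{0\}$ for $s\ne s'$.

Choose distinct $t_1,t_2,t_3\in I$. The space $L(t_1)\oplus L(t_2)$ contains every $L'(s)$, and therefore every $L(t)$. In it, $L(t_3)$ is the graph of an isomorphism $\iota\colon L(t_1)\to L(t_2)$. Take a basis of $L(t_1)$ as the first column of $\bar M$, and its image under $\iota$ as the second.

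Each $L'(s)$ is spanned by some $a\in L(t_1)$ and $a'\in L(t_2)$. It meets the graph of $\iota$ non-trivially, so $a'$ is proportional to $\iota a$. Thus $L'(s)$ is spanned by the entries of $u(s)^\top\bar M$ for some $u(s)\ne0$.

Scale three of these pairwise non-proportional vectors so that $u_3=u_1+u_2$. Each $L(t)$ is spanned by two elements $u_1^\top\bar Mv_1$ and $u_2^\top\bar Mv_2$. It also contains a non-zero element $u_3^\top\bar Mv_3$. Comparing coefficients shows that $v_1$ and $v_2$ are proportional to $v(t):=v_3$. Hence $L(t)$ is spanned by the entries of $\bar Mv(t)$. ∎

#### Proof of Theorem 5.1

Write $\mu=\mathbb EY$, $e=\operatorname{ES}_\alpha(Y)$ and $r=\sqrt{Q(\theta)}$.

*Coherence.* Let $\lambda(a,b,n)=(a+b)/2-\sqrt{(a-b)^2/4+n^2}$. This function is concave and positively homogeneous. It is increasing in $a$ and $b$ and decreasing in $n\ge0$. By (5.1),
$$2\rho(Y)=\max_{t\in\mathbb R}\lambda\big(t+e,\ 3\mu-t,\ \|(t-Y)_+\|_2\big).$$
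The first two arguments are concave in $(Y,t)$ and increasing in $Y$. The third is convex in $(Y,t)$ and decreasing in $Y$. Hence $\rho$ is concave and monotone. Positive homogeneity and $\rho(Y+a)=\rho(Y)+a$ follow from (5.1).

*Location of $\theta$.* Let $F\in\mathcal F$ and $q^*=\operatorname{VaR}_\alpha(F)$. The number $\theta$ is the zero of the strictly increasing function $h(t)=t-z+\mathbb E(t-Y)_+$. From $\mu>\alpha e+(1-\alpha)q^*$ and $\mathbb E(q^*-Y)_+=\alpha(q^*-e)$ we get
$$h(q^*)<\tfrac12(5\alpha-1)(q^*-e)\le0.$$
Also $h(1)=2-\tfrac52\mu+\tfrac12e>0$. Thus $0<q^*<\theta<1$.

Put $w_\pm=z\pm r$. Since $|\theta-z|<r\le\sqrt{Q(0)}=z<6/5$, we have $0\le w_-<\theta<w_+<3$. Moreover,
$$w_+=3\mu-2\rho,\qquad w_-=2\rho-e.\tag{7.2}$$
The identity $(\theta-w_-)(w_+-\theta)=r^2-(\theta-z)^2$ is (5.2).

*Part (i).* Let $\eta\in\{+1,-1\}$. By (7.2), an invertible linear change of coordinates turns $T_\eta$ into $(q^*,\theta,w_\eta,x_\eta)$, where $x_+=\mu$ and $x_-=e$. We use these coordinates and the action domain
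$$\mathsf A_\eta=\{(q,t,w,x):0<q<t<1,\ -1<w<3,\ \eta(w-t)>0\}.$$
Define
$$\ell(q,y)=(q-y)_+/\alpha-q,\qquad\zeta=\tfrac12(3y+\ell),\qquad\psi=t^2-w^2-2(t-w)\zeta+(t-y)_+^2 .$$
We have $\bar\ell(q,F)\ge-e$, with equality exactly at $q=q^*$ (Rockafellar and Uryasev, 2002). Hence $\bar\zeta\ge z$, with the same case of equality. Consider
$$S_\eta=\exp(-\eta w)\big(\psi-2\eta(w-\zeta)-2\big)+20\,\zeta .$$
The coefficient of $\zeta$ is $2\exp(-\eta w)(w-t+\eta)+20$, which is positive on $\mathsf A_\eta$. So the expected score is at least $\Sigma(t,w)+20z$, with equality exactly at $q=q^*$, where
$$\Sigma(t,w)=\exp(-\eta w)\big(Q(t)-(w-z)^2-2\eta(w-z)-2\big).$$
Direct differentiation gives
$$\partial_w\Sigma=\eta\exp(-\eta w)\big((w-z)^2-Q(t)\big),\qquad\frac{\mathrm d}{\mathrm ds}\Sigma(s,s)=\exp(-\eta s)\big(Q'(s)-\eta\,\mathbb E(s-Y)_+^2\big).$$

Let $\eta(w-t)>0$. If $\eta(w-\theta)\ge0$, the first formula and $w_-<\theta<w_+$ give
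$$\Sigma(t,w)\ge\Sigma(\theta,w)\ge\Sigma(\theta,w_\eta),$$
with equality throughout only at $(t,w)=(\theta,w_\eta)$. Otherwise $w$ lies strictly between $t$ and $\theta$. Then $Q(t)>Q(w)$, and the second formula has the sign of $-\eta$ between $w$ and $\theta$. Hence
$$\Sigma(t,w)>\Sigma(w,w)>\Sigma(\theta,\theta)\ge\Sigma(\theta,w_\eta).$$
Thus $S_\eta$ is strictly consistent for the first three coordinates.

For $\eta=1$ we add $(x-y)^2$. For $\eta=-1$ we add the score $\exp(x)(x-1+\ell(q,y))$ of Fissler and Ziegel (2016). Its expectation is at least $\exp(x)(x-1-e)$, with equality at $q=q^*$, and this bound is uniquely minimized at $x=e$. Both $T_+$ and $T_-$ are therefore elicitable.

A strict identification function has the components
$$\mathbb 1\{y\le q\}-\alpha,\qquad t-\zeta+(t-y)_+,\qquad\psi,$$
followed by $x-y$ if $\eta=1$ and by $x+\ell(q,y)$ if $\eta=-1$. The four equations determine $q,t,w,x$ in turn, and the constraint in $\mathsf A_\eta$ selects the root $w_\eta$. The expectations are smooth. The Jacobian at the solution is triangular, with non-zero diagonal entries $F'(q^*)$, $1+F(\theta)$, $-2\eta r$ and $1$.

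The space $\mathcal D$ consists of the smooth signed densities with integral zero. For $0<q<t<1$, the five functions
$$\mathbb 1\{y\le q\},\quad y,\quad(q-y)_+,\quad(t-y)_+,\quad(t-y)_+^2$$
are linearly independent modulo constants. So the three common components and the two possible fourth components give five independent forms on $\mathcal D$. This proves (V3). It also shows that each fourth component is non-constant on the level sets of the other functional, which completes (i).

*Part (ii).* Put $\kappa=(\theta-z)/r\in(-1,1)$. Differentiating (5.1), and using the first order conditions for $q^*$ and $\theta$, gives
$$4\,\mathrm d\rho_F(D)=\int\Big(3(1+\kappa)y-\frac{1-\kappa}{\alpha}(q^*-y)_+-\frac1r(\theta-y)_+^2\Big)\mathrm dD(y).$$
The integrand fails to be smooth exactly at $q^*$ and $\theta$.

Let $L=(F+K)\cap\mathcal F$ be a level set of an extension. For $G\in L$, the forms $\mathrm d\rho_G$ vanish on $K$, which has finite codimension. Modulo constants, finitely many of the integrands therefore span all of them. It follows that $q^*$ and $\theta$ take finitely many values on $L$. By continuity along segments, they are constant on $L$.

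Both factors on the left of (5.2), and its right side, are now affine on $L$. The product of the linear parts of the two factors thus vanishes on $K$, so one of these linear parts is zero. Hence $e$ or $\mu$ is constant on $L$, which proves (ii).

*Part (iii).* The level sets of $T_\pm$ have codimension four. By (ii), the order is four, and every level set of an optimal extension is a level set of $T_+$ or of $T_-$. Lemma 2.4 shows that the extension equals one of the two.

The level set through $F$ of a least extension would contain those of both $T_+$ and $T_-$. By (ii), it would also lie in one of them. This contradicts (i). ∎
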